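# Radius-margin bounds from the Jacobians of a deep network

Claude

*Autonomous unpublished manuscript*

## Abstract

The input margin of a neural network is often estimated by dividing its output by the size of a Jacobian at the sample. We ask whether such a margin obeys a radius-margin bound when the weights, the widths and the input dimension are unrestricted. For bias-free ReLU networks, we divide the output at each sample by the Frobenius norms of the layer Jacobians at that sample. Up to logarithmic factors, the Vapnik-Chervonenkis (VC) dimension at radius $R$ and margin $\gamma$ is then $(R/\gamma)^2$ for one hidden layer and $(R/\gamma)^4$ for every greater fixed depth. From two hidden layers on, it becomes infinite if biases are allowed or if the end-to-end Jacobian is used. When the Jacobian of each layer has a common bound over the sample, the quadratic law holds at every fixed depth, with arbitrary biases. We characterize the activation functions for which this last statement is true.

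## 1. Introduction

Deep networks have far more parameters than training samples, so their capacity is commonly measured through margins. The model for such results is the support vector machine, which shatters at most $R^2/\gamma^2$ points of norm at most $R$ with margin $\gamma$ (Vapnik, 1998). Analogues for networks divide the output by a product of weight norms (Neyshabur et al., 2015; Bartlett et al., 2017). For ReLU networks with $P$ hidden layers and Frobenius norms, Golowich et al. (2018) obtain $O(PR^2/\gamma^2)$.

Sharma, Jayadeva and Soman (2018) give a radius-margin bound in which layer $k$ contributes $h_kA_k^2$, its width times the squared norm allowed to one neuron. Their argument holds the hidden layers fixed as the labels vary. They then turn to input noise. They bound the input margin from below by the output margin divided by a Jacobian norm, and derive a penalty on the Frobenius norm of the Jacobian of the last hidden layer at the training points. Their capacity bounds do not involve this Jacobian. This suggests our question: **can the Jacobians at the sample points replace the weights in a radius-margin bound?**

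Jacobian penalties are used in contractive auto-encoders (Rifai et al., 2011) and, layer by layer, in deep contractive networks (Gu and Rigazio, 2014). Gradient-normalized margins are used by Elsayed et al. (2018). The guarantees known to us need more than the Jacobians at the samples. Sokolić et al. (2017) control the Jacobian on a region and pay for a cover of the input space. The bounds of Nagarajan and Kolter (2019) and Wei and Ma (2019, 2020) adapt to the local behaviour of the network, but retain norms of the full weight matrices.

The Jacobian of a ReLU layer contains only the rows of the active neurons, so work on sparse activations is also close. Muthukumar and Sulam (2023) exploit neurons that are inactive by a margin. Awasthi et al. (2024) treat one sparsely activated hidden layer, with a bound that depends on the input dimension. We recall a recent preprint, *Nearly tight Rademacher bounds for sparsely activated neural networks* (cited from memory), that removes this dependence up to logarithms. We therefore claim no novelty for the case of a single ReLU layer in Theorem 4(i).

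Our results are as follows. First, we bound the VC dimension when each sample is normalized by its own layer Jacobians. Next, we show that the resulting exponents, two for one hidden layer and four for every greater depth, are exact. We then show that biases or the end-to-end Jacobian destroy the bound. Finally, we prove a quadratic bound under a common budget for each layer, and determine the activations that admit it.

## 2. Preliminaries

Inputs $x\in\mathbb R^d$ satisfy $\|x\|\le R$, and labels lie in $\{-1,1\}$. Unmarked norms are Euclidean. A network with $P$ hidden layers computes

$$\phi_0(x)=x,\qquad \phi_k(x)=\sigma(W_k\phi_{k-1}(x))\quad(1\le k\le P),\qquad f(x)=v\cdot\phi_P(x).$$

The rows of $W_k$ are denoted $w_{k,t}$. The widths are finite but arbitrary, and the weights are unconstrained. Unless stated otherwise, $\sigma(z)=\max(0,z)$ and there are no biases. The letters $C,c$ denote positive absolute constants that may change from line to line.

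**Jacobians**: The Jacobian of layer $k$ is $J_k(x)=\operatorname{diag}\big(\sigma'(W_k\phi_{k-1}(x))\big)W_k$. For ReLU we take $\sigma'(0)=0$, so

$$\|J_k(x)\|_F^2=\sum_{t:\;w_{k,t}\cdot\phi_{k-1}(x)>0}\|w_{k,t}\|^2. \tag{1}$$

In our ReLU constructions no pre-activation vanishes at a sample, so they do not depend on this convention. The end-to-end Jacobian is $J(x)=J_P(x)\cdots J_1(x)$.

**Jacobian margin**: A network has Jacobian margin $\gamma$ at $(x,y)$ if

$$y f(x)>\gamma\,\|v\|\prod_{k=1}^P\|J_k(x)\|_F. \tag{2}$$

This condition is unchanged when a layer is multiplied by a positive number. For $P=0$ it is the usual geometric margin. For $P=1$ it divides the output margin by exactly the norm that Sharma et al. penalize.

**VC dimension**: A *partial concept* is a map into $\{-1,1,*\}$, where $*$ means undefined. A class of partial concepts shatters a set if it realizes every $\pm1$ labelling of that set. Each network defines the partial concept that equals $y$ where (2) holds for $y$, and $*$ where it holds for neither label. We write $\mathrm{VC}_P(\rho)$ for the supremum over $d$ of the VC dimension of this class. By homogeneity it depends on $R$ and $\gamma$ only through

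$$\rho=R/\gamma .$$

## 3. Radius-margin bounds

This section states the results and discusses their meaning. All proofs are in the Appendix.

**Theorem 1.** *Let $\rho\ge2$. Put $e_1=2$ and $e_P=4$ for $P\ge2$. If $m$ points are shattered with Jacobian margin $\gamma$ by networks with $P$ hidden layers, then*

$$m\le\rho^{\,e_P}\,\big(C\log(em)\big)^{7P+4}.$$

*Consequently $\mathrm{VC}_P(\rho)\le C_P\,\rho^{\,e_P}(\log\rho)^{7P+4}$, where $C_P$ depends only on $P$.*

**Theorem 2.** *Let $\rho\ge2$.*

*(i) For every $P\ge2$, $\mathrm{VC}_P(\rho)\ge\lfloor(\rho/14)^4\rfloor$. Two neurons per layer suffice.*

*(ii) $\mathrm{VC}_1(\rho)\ge\lfloor\rho^2/4\rfloor$. Moreover, $\mathrm{VC}_1(\rho)\ge c\rho^2\log\log\rho$ along a sequence $\rho\to\infty$.*

These bounds have the following consequences.

1. The capacity is finite although the dimension, the widths and the weights are unrestricted. The Jacobian norms at different samples may differ by arbitrarily large factors, and pre-activations may be arbitrarily close to zero.

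2. Depth changes the exponent exactly once. The proof shows that each sample has a total amplification of $\rho$ to distribute among the layers. Two samples with opposite labels can spend it in different layers, which gives $\rho^2$ in place of $\rho$. A reduction to pairs shows that further layers gain only logarithmic factors.

3. The exact analogue $C\rho^2$ of the support vector bound is false, already for one hidden layer.

4. At constant confidence, the optimal realizable sample complexity of a partial concept class is of order $\mathrm{VC}/\epsilon$ for error $\epsilon$ (Alon et al., 2021). Thus, for fixed $P$ and unrestricted dimension, $\widetilde\Theta(\rho^{e_P}/\epsilon)$ samples are necessary and sufficient to learn distributions separable with Jacobian margin $\gamma$. This concerns an optimal learner. An arbitrary network that attains the margin on a training set need not generalize, since its silent neurons are unconstrained.

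**Effect of biases and of the end-to-end Jacobian**: Two natural relaxations of (2) lead to infinite capacity.

**Theorem 3.** *Let $P\ge2$.*

*(i) If the product in (2) is replaced by $\|J(x)\|_F$, then arbitrarily large sets are shattered whenever $\gamma\le R/5$.*

*(ii) If (2) is kept and biases are allowed, then arbitrarily large sets are shattered for every $\gamma$.*

### 3.1 A common budget for each layer

We now bound each $\|J_k\|_F$ by one number for the whole sample. In this setting we can allow arbitrary biases, including an output bias, and any nonconstant activation $\sigma$. Fix a value of $\sigma'$ at each point of non-differentiability.

**Slope constant**: Let $\kappa(\sigma)$ be the least $\kappa$ such that

$$|\sigma(s)-\sigma(t)|\le\kappa\,|s-t|\,\max\{|\sigma'(s)|,|\sigma'(t)|\}\qquad\text{for all }s,t, \tag{3}$$

and put $\kappa(\sigma)=\infty$ if there is none. This is a pointwise gradient inequality of the kind introduced by Hajłasz (1996).

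**Theorem 4.** *Let $m\ge20$. Suppose that every labelling $y$ of $x^1,\dots,x^m$ is realized by a network, with biases allowed, such that*

$$\|v\|\le A,\qquad y_if(x^i)\ge1,\qquad\|J_k(x^i)\|_F\le\Lambda_k\qquad\text{for all }i,k. \tag{4}$$

*(i) If $\kappa=\kappa(\sigma)<\infty$, then*

$$m\le R^2A^2\prod_{k=1}^P\big(C\kappa^2\Lambda_k^2\log^4(em)\big).$$

*If only the averages $\frac1m\sum_i\|J_k(x^i)\|_F$ are bounded by $\Lambda_k$, the same holds with $P\Lambda_k$ in place of $\Lambda_k$.*

*(ii) If $\kappa(\sigma)=\infty$, then for every $m$ and $\eta>0$ there are $m$ points for which the hypothesis holds with a single hidden neuron and $RA\Lambda_1\le\eta$.*

**Implications for the activation**: Every convex activation has $\kappa\le1$, because the slope of a chord lies between the slopes at its ends. This covers ReLU, Leaky ReLU, softplus and squared ReLU. For tanh and the logistic sigmoid, taking $s=-t\to\infty$ shows that $\kappa=\infty$. For GELU and SiLU the same follows by taking $s$ at the minimum and $t\to-\infty$.

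**Implications for the width**: Suppose that each ReLU neuron in layer $k$ has norm at most $A_k$ and that at most $n_k$ of them are active at any sample. By (1) we may take $\Lambda_k^2=n_kA_k^2$. Up to logarithms, the width $h_k$ in the formula of Sharma et al. can therefore be replaced by $n_k$, even when all layers depend on the labels. The construction for Theorem 2(ii) satisfies (4), so the logarithms cannot be removed entirely.

The table lists the largest shattered set for bias-free ReLU networks, at fixed depth, for large $\rho$ and up to logarithms. The normalizers decrease from top to bottom.

| Normalizer of $y_if(x^i)/\Vert v\Vert$ | $P=1$ | $P\ge2$ | Source |
|---|---|---|---|
| $\prod_k\Vert W_k\Vert_F$ | $\rho^2$ | $\rho^2$ | Golowich et al. (2018) |
| $\prod_k\max_j\Vert J_k(x^j)\Vert_F$ | $\rho^2$ | $\rho^2$ | Theorem 4 |
| $\prod_k\Vert J_k(x^i)\Vert_F$ | $\rho^2$ | $\rho^4$ | Theorems 1 and 2 |
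| $\Vert J(x^i)\Vert_F$ | $\rho^2$ | $\infty$ | Theorems 1–3 |

## 4. Conclusion

The layer Jacobians at the sample points suffice to bound the capacity of a bias-free ReLU network. Normalizing each sample separately gives a quadratic radius-margin law for one hidden layer and a quartic law for all greater depths. A common budget for each layer restores the quadratic law, for precisely the activations that satisfy (3).

We have not determined the logarithmic factors. For one hidden layer, the worst-case excess over $\rho^2$ lies between $\log\log\rho$ and $\log^{11}\rho$. We also leave open whether the power of the logarithm must grow with depth, and whether an efficient learner attains these sample sizes.

## Appendix

### Auxiliary results

Throughout, $X$ is a set of at most $m$ points, $L=\log(em)$, and the $\varepsilon_x$ are independent uniform signs. A nonempty class $G\subseteq\mathbb R^X$ is called **$r$-bounded** if $\|g\|_\infty\le r$ for all $g\in G$ and

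$$\mathbb E\sup_{g\in G}\Big(\sum_{x\in I}\varepsilon_xg(x)\Big)^2\le r^2|I|\qquad\text{for every }I\subseteq X .$$

A set $I$ is *shattered at scale $\theta$* if there are thresholds $c_x$ such that, for every choice of signs, some $g\in G$ has $\varepsilon_x(g(x)-c_x)\ge\theta$ on $I$. In that case

$$\theta|I|\le\mathbb E\sup_{g\in G}\sum_{x\in I}\varepsilon_xg(x). \tag{5}$$

For an $r$-bounded class this gives $|I|\le r^2/\theta^2$. We use four known results.

**(K1) Sauer's lemma** (Sauer, 1972). A family of labellings of $X$ with VC dimension $D$ has at most $\sum_{i\le D}\binom mi$ members. This sum is at most $(m+1)^D$. It is also at most $2^{\mathsf h(p)m}$ when $D\le pm$ and $p\le1/2$, where $\mathsf h$ is the binary entropy.

**(K2) Disambiguation** (Alon et al., 2021). For a class of partial concepts on $X$ with VC dimension $D$, there is a family of at most $\exp(C(1+D)L^2)$ labellings of $X$ such that every concept agrees with one of them wherever it is defined.

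**(K3) Uniform covers** (Alon et al., 1997). Let $G\subseteq[-r,r]^X$ and $r/m\le\theta\le r$. If no set of more than $D$ points is shattered at scale $\theta/4$, then $G$ has a $\theta$-cover in the supremum norm of size at most $\exp(C(1+D)L^2)$.

**(K4) Contraction and chaining** (Ledoux and Talagrand, 1991, Chapters 4 and 11). For any bounded class, $\mathbb E\sup_g\sum_x\varepsilon_x|g(x)|\le\mathbb E\sup_g\sum_x\varepsilon_xg(x)$. If $Q\subseteq\mathbb R^n$ lies in the centred ball of radius $\Delta$ and has Euclidean covering numbers $N(Q,u)$, then for every $\alpha>0$,

$$\Big(\mathbb E\sup_{q\in Q}\langle\varepsilon,q\rangle^2\Big)^{1/2}\le C\Big(\Delta+\alpha\sqrt n+\int_\alpha^{\max(\alpha,\Delta)}\sqrt{\log N(Q,u)}\,du\Big).$$

**Lemma 1.** *Consider a class of partial concepts on $m\ge3$ points. Suppose that, for at least half of all labellings, some concept equals the labelling outside an exceptional set of at most $m/100$ points. Then the class shatters more than $m/10$ points.*

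**Proof**: There are at most $2^{0.09m}$ possible exceptional sets, so one of them serves at least $2^{0.91m-1}$ labellings. These labellings have at least $2^{0.9m-1}$ distinct restrictions to its complement, all realized by the class. This number exceeds $2^{0.47m}\ge2^{\mathsf h(0.1)m}$, so (K1) gives the claim. ∎

The next lemma passes through one layer. The route from Rademacher averages to uniform covers and back by chaining follows Srebro et al. (2010).

Let $G$ be $r$-bounded. Call a pair of functions $\varphi:X\to\mathbb R$ and $\omega:X\to[0,\infty)$ *admissible* if, for some $g\in G$,

$$|\varphi(x)-\varphi(x')|\le|g(x)-g(x')|\max\{\omega(x),\omega(x')\}\qquad\text{for all }x,x'\in X. \tag{6}$$

Let $H(G)$ consist of all functions $h=c_0+\sum_tu_t\varphi_t$ such that $c_0\in\mathbb R$, $\|u\|\le1$, $\|h\|_\infty\le2r$, and the $(\varphi_t,\omega_t)$ are finitely many admissible pairs with $\sum_t\omega_t(x)^2\le1$ for every $x$.

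**Lemma 2.** *$H(G)$ is $CL^2r$-bounded.*

**Proof**: Fix a nonempty $I\subseteq X$, restrict all functions to $I$, and let $\Pi$ subtract the mean over $I$. Let $Q$ consist of $0$ and the vectors $q=\Pi\varphi/\|\omega\|$, over admissible pairs with $\omega\ne0$. If $\omega=0$, then $\Pi\varphi=0$ by (6).

Comparing $\varphi$ with its value at a minimizer of $\omega$ shows that it differs from a constant by at most $2r\omega$ pointwise. Hence $\|q\|\le2r$.

Let $r/m\le\theta\le r$. By (5) and (K3), $G$ has a uniform $\theta$-cover of size at most $\exp(CL^2r^2/\theta^2)$, whose members we may take to have values in $[-r,r]$. Split $[-r,r]$ into at most $3r/\theta$ intervals of length at most $\theta$. Each member $g'$ of the cover partitions $I$ into cells, according to the interval that contains $g'(x)$.

If $\|g-g'\|_\infty\le\theta$, then $g$ varies by at most $3\theta$ on each cell. On each cell, replace $\varphi$ by its value at a point of that cell where $\omega$ is smallest. By (6), this changes $\varphi(x)$ by at most $3\theta\omega(x)$. So $q$ lies within $3\theta$ of a subspace that depends only on $g'$ and has dimension at most $3r/\theta$. The ball of radius $2r$ in that subspace has a $\theta$-net of size at most $(1+4r/\theta)^{3r/\theta}$. Therefore

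$$\log N(Q,4\theta)\le CL^2r^2/\theta^2 .$$

By (K4) with $\alpha=4r/\sqrt m$, the variable $Z=\sup_{q\in Q}|\langle\varepsilon,q\rangle|$ satisfies $(\mathbb EZ^2)^{1/2}\le CL^2r$.

Finally, split $h\in H(G)$ into its mean and $\Pi h$. Since $\sum_t\|\omega_t\|^2\le|I|$,

$$|\langle\varepsilon,h\rangle|\le2r\Big|\sum_{x\in I}\varepsilon_x\Big|+Z\sum_t|u_t|\,\|\omega_t\|\le2r\Big|\sum_{x\in I}\varepsilon_x\Big|+Z\sqrt{|I|}.$$

Taking second moments completes the proof. ∎

The last lemma handles Jacobians whose size varies from point to point. A *layer over $G$* is a vector of functions $\varphi=(a_t\sigma(g_t))_t$, where $\sigma$ is ReLU, $a_t\ge0$ and $g_t\in G$. Put

$$j(x)^2=\sum_{t:\,g_t(x)>0}a_t^2 .$$

Note that $\|\varphi(x)\|\le r\,j(x)$.

**Lemma 3.** *Let $G$ be $r$-bounded, with $r,b\ge1$ and $rb\le m$. There is a list of at most $\exp(Cr^2b^2L^7)$ classes, each $CrbL^{5/2}$-bounded, with the following property. Let $\varphi$ be a layer over $G$, and let $V$ be a matrix with $\|V\|_F\le1$. Suppose that $s(x)=\|V\varphi(x)\|$ satisfies $s>0$ and $j\le bs$ on $X$. Then there are a function $\tau$ with $s\le\tau\le4s$ and a class in the list that contains $(u\cdot\varphi)/\tau$ for every $\|u\|\le1$.*

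**Proof**: For $Y\subseteq X$, write $H_Y=H(G|_Y)$. If $j\le\Lambda$ on $Y$, then the pairs $(\varphi_t/\Lambda,\ a_t\mathbf 1[g_t>0]/\Lambda)$ are admissible, and

$$(u\cdot\varphi)|_Y\in\Lambda\|u\|\,H_Y\qquad\text{for every vector }u. \tag{7}$$

*Step 1: each neuron matters at few scales.* Put $M=32m$. For a nonnegative vector $\nu$ with $\|\nu\|\le1$, define

$$T(\nu,\Lambda)=\{t:\ \Lambda\nu_t/M\le a_t\le M\Lambda\nu_t\}.$$

Suppose $j(x)\le\Lambda$. Treating small and large $a_t$ separately gives

$$\sum_{t\notin T(\nu,\Lambda)}\nu_t\varphi_t(x)\le\frac{r\Lambda}M\sum_t\nu_t^2+\frac{r\,j(x)^2}{M\Lambda}\le\frac{2r\Lambda}M. \tag{8}$$

If a sequence satisfies $\Lambda_{l+1}\le\Lambda_l/2$, then an index with $\nu_t>0$ belongs to at most $K=1+2\log_2M\le CL$ of the sets $T(\nu,\Lambda_l)$. Hence

$$\sum_l\ \sum_{t\in T(\nu,\Lambda_l)}\nu_t^2\le K. \tag{9}$$

*Step 2: a family of tests.* For $Y\subseteq X$ and an integer $D\ge1$, let $\Psi(Y,D)$ consist of all functions $\psi=\|U\varphi\|/\lambda$ on $Y$. Here $\lambda>0$, $\varphi$ is any layer over $G$ with $j\le b\lambda$ on $Y$, and $U$ is any matrix with $\|U\|_F\le\sqrt D/(rb)$.

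For a standard Gaussian vector $\xi$ we have $\|U\varphi\|=\sqrt{\pi/2}\;\mathbb E_\xi|(U^\top\xi)\cdot\varphi|$ and $\mathbb E\|U^\top\xi\|\le\|U\|_F$. Using (7), the fact that $0\in H_Y$, contraction and Lemma 2, we obtain for $I\subseteq Y$

$$\mathbb E\sup_{\psi\in\Psi(Y,D)}\sum_{x\in I}\varepsilon_x\psi(x)\le\frac{2\sqrt D}{r}\,\mathbb E\sup_{h\in H_Y}\sum_{x\in I}\varepsilon_x|h(x)|\le CL^2\sqrt{D|I|}.$$

Associate with $\psi$ the partial concept that is $+1$ where $\psi\ge7/16$ and $-1$ where $\psi\le5/16$. By (5), these concepts have VC dimension at most $CDL^4$. By (K2), we can fix a family $\mathcal S(Y,D)$ of at most $\exp(CDL^6)$ labellings of $Y$ that disambiguates them.

*Step 3: partitioning the points by scale.* Take $\varphi$ and $V$ as in the statement, and let $\nu$ be the vector of column norms of $V$. Start from $Y_1=X$. While $Y_l$ is nonempty, set

$$\tau_l=\max_{Y_l}s,\qquad\Lambda_l=b\tau_l,$$

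so that $j\le\Lambda_l$ on $Y_l$. Obtain $U_l$ from $V$ by setting the columns outside $T(\nu,\Lambda_l)$ to zero. Put

$$\psi_l=\|U_l\varphi\|/\tau_l,\qquad D_l=\big\lceil r^2b^2\|U_l\|_F^2\big\rceil .$$

By (8), $|\psi_l-s/\tau_l|\le2rb/M\le1/16$ on $Y_l$. At a maximizer of $s$ this gives $15/16\le\psi_l\le rb\|U_l\|_F$. Hence $1\le D_l\le3r^2b^2\|U_l\|_F^2$.

We have $\psi_l\in\Psi(Y_l,D_l)$. Choose a labelling in $\mathcal S(Y_l,D_l)$ that extends its partial concept, and let $X_l$ be the positive set of that labelling. Then

$$\{x\in Y_l:s(x)\ge\tau_l/2\}\subseteq X_l\subseteq\{x\in Y_l:s(x)>\tau_l/4\}.$$

Put $Y_{l+1}=Y_l\setminus X_l$. The process ends with a partition of $X$, and $\tau_{l+1}<\tau_l/2$ at each step. The function $\tau$ that equals $\tau_l$ on $X_l$ satisfies $s\le\tau\le4s$.

By (9), $\sum_lD_l\le D_*:=3r^2b^2K$. There are at most $2^{D_*}$ sequences of positive integers with this property. For each sequence there are at most $\exp(CD_*L^6)$ ways to choose $X_1,X_2,\dots$ successively. So at most $\exp(Cr^2b^2L^7)$ partitions can arise.

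*Step 4: one class for each partition.* Given $(X_l)_l$, let $G'$ consist of the functions $g$ with $\|g\|_\infty\le rb$ that can be written as

$$g=b\lambda_lh_l+e\ \text{ on }X_l,\qquad h_l\in H_{X_l},\quad\sum_l\lambda_l^2\le K,\quad\|e\|_\infty\le2rb/M.$$

This class does not depend on the numbers $\tau_l$. It contains $(u\cdot\varphi)/\tau$ for every $\|u\|\le1$. Indeed, this function is bounded by $rj/\tau\le rb$. The required form follows from (7), (8) and (9) with $\nu_t=|u_t|$, where $\lambda_l$ is the norm of $u$ restricted to $T(\nu,\Lambda_l)$.

For $I\subseteq X$, let $Z_l=\sup_{h\in H_{X_l}}|\sum_{x\in I\cap X_l}\varepsilon_xh(x)|$. Then

$$\sup_{g\in G'}\Big|\sum_{x\in I}\varepsilon_xg(x)\Big|\le b\sqrt K\Big(\sum_lZ_l^2\Big)^{1/2}+\frac{2rb|I|}M .$$

Lemma 2 gives $\sum_l\mathbb EZ_l^2\le CL^4r^2|I|$. Therefore $G'$ is $CrbL^{5/2}$-bounded. ∎

### Proof of Theorem 1

**Proof**: Let $X$ be a shattered set of $m$ points. By homogeneity, take $R=1$ and $\|v\|=1$. We may assume $\rho\le m$, since otherwise there is nothing to prove.

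*Step 1: amplification factors.* For a given network, define matrices $V_P,\dots,V_0$ backwards. Put $V_P=v^\top$. If $V_k$ has column norms $\nu_t$, let $V_{k-1}$ have rows $\nu_t\hat w_{k,t}$, where $\hat w=w/\|w\|$ and $\hat0=0$. Then $\|V_k\|_F\le1$ for all $k$. Set

$$s_0(x)=1,\qquad s_k(x)=\|V_k\phi_k(x)\|\quad(1\le k\le P).$$

In particular $s_P=|f|$. By the triangle inequality, Cauchy–Schwarz and (1),

$$s_k\le\sum_{t\text{ active}}\|w_{k,t}\|\,\big(\nu_t\hat w_{k,t}\cdot\phi_{k-1}\big)\le\|J_k\|_F\,\|V_{k-1}\phi_{k-1}\|\le\|J_k\|_F\,s_{k-1}.$$

So wherever $f(x)\ne0$, all the $s_k(x)$ are positive, and

$$\beta_k(x):=\frac{\|J_k(x)\|_F\,s_{k-1}(x)}{s_k(x)}\ge1 .$$

The product telescopes. Wherever (2) holds,

$$\prod_{k=1}^P\beta_k(x)=\frac{\prod_k\|J_k(x)\|_F}{|f(x)|}<\rho. \tag{10}$$

*Step 2: fixed amplification in each layer.* For $\mathbf b\in[1,\infty)^P$, define a class $\mathcal C_{\mathbf b}$ of partial concepts on $X$. Each network contributes the concept that equals $\operatorname{sign}f(x)$ where $f(x)\ne0$ and $\beta_k(x)\le b_k$ for all $k$, and is undefined elsewhere. We claim that

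$$\mathrm{VCdim}(\mathcal C_{\mathbf b})\le(CL)^{5P+2}\prod_kb_k^2. \tag{11}$$

Let $X'\subseteq X$ be shattered by $\mathcal C_{\mathbf b}$, and consider the networks whose concepts are defined on all of $X'$. Put $r_0=1$ and $r_k=C_0b_kL^{5/2}r_{k-1}$, with a sufficiently large absolute constant $C_0\ge4$. If $r_P>m$, then (11) is immediate, so assume $r_P\le m$.

For each such network we construct functions $N_k$ and $r_k$-bounded classes $G_k$ on $X'$ such that

$$s_k\le N_k\le4s_k,\qquad(u\cdot\phi_k)/N_k\in G_k\quad\text{for all }\|u\|\le1 .$$

Start with $N_0=1$ and $G_0=\{x\mapsto u\cdot x:\|u\|\le1\}$. This class is $1$-bounded because $\mathbb E\|\sum_{x\in I}\varepsilon_xx\|^2\le|I|$.

By homogeneity of ReLU, $\varphi=\phi_k/N_{k-1}$ is a layer over $G_{k-1}$, with $a_t=\|w_{k,t}\|$ and $j=\|J_k\|_F$. Taking $V=V_k$ gives $s=s_k/N_{k-1}$ and

$$j\le b_ks_k/s_{k-1}\le4b_ks .$$

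Since $4b_kr_{k-1}\le r_k\le m$, Lemma 3 applies with $b=4b_k$. It supplies $\tau$ and $G_k$, and we set $N_k=\tau N_{k-1}$.

Given $G_{k-1}$, there are at most $\exp(Cr_k^2L^2)$ choices for $G_k$. The $r_k$ grow geometrically, so at most $\exp(Cr_P^2L^2)$ classes $G_P$ occur in total.

The function $f/N_P$ lies in $G_P$ and has absolute value at least $1/4$ on $X'$. By (5) and (K1), the members of one class $G_P$ with this property have at most $(m+1)^{16r_P^2}$ sign patterns. Hence $2^{|X'|}\le\exp(Cr_P^2L^2)$, which proves (11).

*Step 3: reduction to pairs.* Let $\mathcal T$ be the set of vectors $\boldsymbol\alpha\in\{1,2,4,\dots\}^P$ with every $\alpha_k\le2\rho$ and $\prod_k\alpha_k\le2^P\rho$. Then $|\mathcal T|\le(CL)^P$. At a point where (2) holds, round each $\beta_k(x)$ up to a power of two. By (10) the resulting vector lies in $\mathcal T$, and we call it the *type* of the point.

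For $\boldsymbol\alpha,\boldsymbol\alpha'\in\mathcal T$, let $\mathbf b=\boldsymbol\alpha\vee\boldsymbol\alpha'$ be their coordinatewise maximum. Then $\prod_kb_k\le2\rho$ if $P=1$, and $\prod_kb_k\le4^P\rho^2$ in general. By (11) and (K2), we can fix a disambiguation of $\mathcal C_{\mathbf b}$ of size at most

$$\exp\big(\rho^{e_P}(CL)^{5P+4}\big).$$

Take a labelling $y$ of $X$ and a network that realizes it with margin $\gamma$. For each ordered pair $(\boldsymbol\alpha,\boldsymbol\alpha')$, choose a labelling $z_{\boldsymbol\alpha,\boldsymbol\alpha'}$ from the fixed disambiguation that extends this network's concept in $\mathcal C_{\boldsymbol\alpha\vee\boldsymbol\alpha'}$. Then

$$y(x)=+1\iff\text{there is }\boldsymbol\alpha\text{ such that }z_{\boldsymbol\alpha,\boldsymbol\alpha'}(x)=+1\text{ for all }\boldsymbol\alpha' .$$

If $y(x)=+1$, take $\boldsymbol\alpha$ to be the type of $x$. If $y(x)=-1$, every $\boldsymbol\alpha$ fails when $\boldsymbol\alpha'$ is the type of $x$.

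Thus the $|\mathcal T|^2$ chosen labellings determine $y$. Counting them gives

$$m\log2\le|\mathcal T|^2\rho^{e_P}(CL)^{5P+4}\le\rho^{e_P}(CL)^{7P+4}.$$

For fixed $P$ this implies $L=O(\log\rho)$, and the bound on $\mathrm{VC}_P(\rho)$ follows. ∎

### Proof of Theorem 2

**Proof**: Take $R=1$ throughout.

*(i)* Let $m=\lfloor(\rho/14)^4\rfloor$, which we may assume is positive, and put $\eta=m^{-1/4}$. Let $x^i=(\mathbf e_0+\mathbf e_i)/\sqrt2$ for orthonormal $\mathbf e_0,\dots,\mathbf e_m$. Given labels $y$, use

$$w_{1,1}=\eta\,\mathbf e_0,\qquad w_{1,2}=\frac1{\sqrt m}\sum_iy_i\mathbf e_i,\qquad W_2=\begin{pmatrix}1&0\\2&-4/\eta\end{pmatrix},\qquad v=(1,-1).$$

Direct computation gives the following values.

| $y_i$ | $\sqrt2\,\phi_1(x^i)$ | $\sqrt2\,\phi_2(x^i)$ | $\Vert J_1\Vert_F$ | $\Vert J_2\Vert_F$ |
|---|---|---|---|---|
| $+1$ | $(\eta,\eta^2)$ | $(\eta,0)$ | $\sqrt{1+\eta^2}$ | $1$ |
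| $-1$ | $(\eta,0)$ | $(\eta,2\eta)$ | $\eta$ | $\sqrt{5+16/\eta^2}$ |

In both cases $y_if(x^i)=\eta/\sqrt2$ and $\|J_1\|_F\|J_2\|_F\le\sqrt{21}$.

For $P\ge3$, give layer 3 the rows $\pm(1,-1)$, and give each later layer the rows $(1,-\delta)$ and $(-\delta,1)$, where $\delta>0$. Exactly one neuron is active in each added layer, and the outputs are unchanged. The product of Jacobian norms grows by a factor of at most $\sqrt2(1+\delta^2)^{P/2}$. For small $\delta$,

$$\frac{y_if(x^i)}{\|v\|\prod_k\|J_k(x^i)\|_F}\ge\frac{\eta}{2\sqrt{42}\,(1+\delta^2)^{P/2}}>\frac\eta{14}\ge\frac1\rho .$$

*(ii)* For the first bound, take $x^i=\mathbf e_i$, two neurons with weights $\pm m^{-1/2}\sum_iy_i\mathbf e_i$, and $v=(1,-1)$. The normalized output is $1/\sqrt{2m}$, which exceeds $1/\rho$ when $m\le\rho^2/4$.

For the second bound, let $q\ge1600$, $D=q2^{q-1}$ and $m=q^D$. We embed the grid $[q]^D$ so that each axis-parallel line is cut off with a constant margin. The embedding uses restriction to a random set of coordinates, as in constant-size adjacency sketches for Cartesian products (see Harms et al., 2022).

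Index coordinates by pairs $(I,u)$, where $I\subseteq[D]$ and $u\in[q]^I$. For a grid point $p$, and a line $\ell$ in direction $j$, put

$$\psi(p)_{I,u}=2^{-D/2}\,\mathbf 1[p_I=u],\qquad\chi(\ell)_{I,u}=2^{1-D/2}\,\mathbf 1[j\notin I,\ \ell_I=u].$$

Then $\|\psi(p)\|=1$ and $\|\chi(\ell)\|^2=2$. Also $\chi(\ell)\cdot\psi(p)=2^{-\operatorname{dist}(p,\ell)}$, where the distance is Hamming distance. Set

$$x^p=(1,\psi(p))/\sqrt2,\qquad w_\ell=(-3/4,\chi(\ell)).$$

We have $\|w_\ell\|<2$. The product $w_\ell\cdot x^p$ equals $1/(4\sqrt2)$ if $p\in\ell$ and is negative otherwise.

Given labels $y$, use one neuron $w_\ell$ for each line on which $y$ is constant, with that label as its output weight. If $n_p$ such lines pass through $p$, then

$$y_pf(x^p)=\frac{n_p}{4\sqrt2},\qquad\|J_1(x^p)\|_F\le2\sqrt{n_p},\qquad\|v\|^2=\frac1q\sum_pn_p .$$

For uniformly random labels, $n_p$ is binomial with parameters $D$ and $2^{1-q}$, so its mean is $q$. Thus $\mathbb E\|v\|^2=m$, and Chebyshev's inequality gives $\Pr(|n_p-q|>q/2)\le4/q$. By Markov's inequality, at least half of all labellings satisfy both of the following:

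- $\|v\|\le2\sqrt m$;
- $|n_p-q|\le q/2$ at all but at most $16m/q\le m/100$ points.

Multiply $v$ by $8\sqrt2/q$. At the non-exceptional points, (4) then holds with $A=16\sqrt{2m}/q$ and $\Lambda_1=\sqrt{6q}$. By Lemma 1, more than $m/10$ points are shattered in the sense of (4).

Put $\rho=56\sqrt{m/q}$. Since $A\Lambda_1<\rho$, these points are also shattered with Jacobian margin $1/\rho$. Their number is at least $c\rho^2q$, and $\log\log\rho\le\log\log m\le2q$. Letting $q\to\infty$ proves the claim. ∎

### Proof of Theorem 3

**Proof**: *(i)* Use the networks of Theorem 2(i), with $R=1$ and arbitrary $m$. Write $x_0=\mathbf e_0\cdot x$. Near each sample, $\phi_P(x)$ equals one of $(\eta x_0,0)$, $(\eta x_0,2\eta x_0)$ and $(0,\eta x_0)$. Hence $\|J(x^i)\|_F\le\sqrt5\,\eta$, and

$$\frac{y_if(x^i)}{\|v\|\,\|J(x^i)\|_F}\ge\frac1{2\sqrt5}>\frac15 .$$

*(ii)* Take $x^i=R\mathbf e_i$ and

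$$\phi_1(x)=\sigma\Big(R^{-1}\sum_iy_i\,\mathbf e_i\cdot x\Big),\qquad\phi_2=\sigma(1-2\phi_1),\qquad f=1-2\phi_2 .$$

Then $f(x^i)=y_i$. The Jacobian $J_1$ vanishes at the negative samples and $J_2$ vanishes at the positive samples, so (2) holds for every $\gamma$. For $P>2$, append layers $\phi_k=\sigma(\phi_{k-1}+1)$ and adjust the output bias. ∎

### Proof of Theorem 4

**Proof**: *(i)* We first prove the bound under (4), for every $m\ge2$. On $X=\{x^1,\dots,x^m\}$, define

$$G_0=\{x\mapsto u\cdot x:\|u\|\le1\},\qquad G_k=\kappa\Lambda_kH(G_{k-1}).$$

By Lemma 2, $G_k$ is $r_k$-bounded, where $r_0=R$ and $r_k=C\kappa\Lambda_kL^2r_{k-1}$.

We claim that, for every network satisfying (4) and every $\|u\|\le1$, the function $u\cdot\phi_k$ differs by a constant from a member of $G_k$. This is clear for $k=0$. Assume it for $k-1$, and let $z_t(x)$ be the pre-activation of neuron $t$ in layer $k$. By (3) and the induction hypothesis, the pairs

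$$\varphi_t=\frac{\sigma(z_t)}{\kappa\Lambda_k},\qquad\omega_t=\frac{\|w_{k,t}\|\,|\sigma'(z_t)|}{\Lambda_k}$$

are admissible for $G_{k-1}$. They satisfy $\sum_t\omega_t(x)^2=\|J_k(x)\|_F^2/\Lambda_k^2\le1$. By (6) and Cauchy–Schwarz, any two values of $\sum_tu_t\varphi_t$ differ by at most $2\sqrt2\,r_{k-1}$. So a translate of this function is bounded by $2r_{k-1}$ and lies in $H(G_{k-1})$. This proves the claim.

For each labelling $y$ we can therefore write $f=Ag+c_0$ with $g\in G_P$. If $y$ is not constant, then $f$ takes both signs, so $|c_0|\le Ar_P$. In that case

$$m\le\sum_iy_if(x^i)\le A\sup_{g\in G_P}\Big|\sum_iy_ig(x^i)\Big|+Ar_P\Big|\sum_iy_i\Big| .$$

At least half of all labellings are not constant. Averaging over $y$ gives $m/2\le2Ar_P\sqrt m$. Hence $m\le16A^2r_P^2$, which is the stated bound.

Now suppose that only the averages are bounded. By Markov's inequality, each network has $\|J_k(x^i)\|_F\le100P\Lambda_k$ for all $k$ outside a set of at most $m/100$ points. By Lemma 1, more than $m/10\ge2$ points are shattered in the sense of (4) with these larger budgets. The bound just proved applies to them.

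*(ii)* Since (3) fails for every constant, for any $K$ there are $s,t$ with

$$|\sigma(s)-\sigma(t)|>K|s-t|\max\{|\sigma'(s)|,|\sigma'(t)|\}.$$

Take $x^i=R\mathbf e_i$. Given $y$, use one neuron with bias $t$ and weight vector $\frac{s-t}R\sum_{i:\,y_i=1}\mathbf e_i$. Its value is $\sigma(s)$ at the positive samples and $\sigma(t)$ at the negative samples. The output weight $2/(\sigma(s)-\sigma(t))$ and a suitable output bias give $f(x^i)=y_i$. Thus (4) holds with

$$A=\frac2{|\sigma(s)-\sigma(t)|},\qquad\Lambda_1=\frac{\sqrt m\,|\sigma(s)-\sigma(t)|}{KR}.$$

Then $RA\Lambda_1=2\sqrt m/K$, which is at most $\eta$ for large $K$. ∎

## References

N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

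P. Awasthi, N. Dikkala, P. Kamath and R. Meka. Learning neural networks with sparse activations. *COLT*, 2024.

P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

G. Elsayed, D. Krishnan, H. Mobahi, K. Regan and S. Bengio. Large margin deep networks for classification. *NeurIPS*, 2018.

N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

S. Gu and L. Rigazio. Towards deep neural network architectures robust to adversarial examples. arXiv preprint, 2014.

P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Analysis*, 1996.

N. Harms, S. Wild and V. Zamaraev. Randomized communication and implicit graph representations. *STOC*, 2022.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

R. Muthukumar and J. Sulam. Sparsity-aware generalization theory for deep neural networks. *COLT*, 2023.

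V. Nagarajan and J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. *ICLR*, 2019.

B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

S. Rifai, P. Vincent, X. Muller, X. Glorot and Y. Bengio. Contractive auto-encoders: explicit invariance during feature extraction. *ICML*, 2011.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

M. Sharma, Jayadeva and S. Soman. Radius-margin bounds for deep neural networks. arXiv preprint, 2018.

J. Sokolić, R. Giryes, G. Sapiro and M. Rodrigues. Robust large margin deep neural networks. *IEEE Transactions on Signal Processing*, 2017.

N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

C. Wei and T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. *NeurIPS*, 2019.

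C. Wei and T. Ma. Improved sample complexities for deep neural networks and robust classification via an all-layer margin. *ICLR*, 2020.
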